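# Sketched Covariance Testing: A One-Column Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dasarathy, Shah, and Baraniuk showed that a sparse change in a Gaussian covariance matrix can be detected from pooled samples, at a sample cost that is quartic in the amount of compression. Their proof relies on an expansion property of the tensor square of a random graph. We give a short, self-contained proof based on one observation: if the test misses the change, then one column of the sketching matrix is essentially determined by the other columns and the data. The proof gives explicit constants. It also identifies the graph degrees for which the published sample bound is valid. For larger degrees that bound is false, and we give the sharp logarithmic correction.**

## I. Introduction

In sketched covariance testing, an analyst must decide whether Gaussian vectors $X_1,\dots,X_n\in\mathbb R^p$ have a prescribed covariance $\Sigma_0$. She sees only $AX_1,\dots,AX_n$, where $A$ is a random binary $m\times p$ matrix with $\delta$ ones in each column. Dasarathy, Shah, and Baraniuk [1] proposed a thresholding test for this problem. They showed that about $(p/m)^4$ samples suffice against an alternative $\Sigma$ for which $\Gamma=\Sigma-\Sigma_0$ has sparse rows.

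The difficulty is cancellation. Each entry of $A\Gamma A^T$ adds up entries of $\Gamma$, and all of these sums might be small. In [1] this is ruled out by counting collisions in the graph of $A\otimes A$, using an expansion lemma from [2].

Our proof does not count these collisions. We fix the data and all columns of $A$ but one. Suitable entries of the observed matrix are then affine functions of the individual bits of the remaining column, with slopes at least twice the threshold. At most one value of that column keeps all these entries below the threshold. Only one row of $\Gamma$ is ever examined.

One point in the statement needs correction. The degree is specified in [1] only as $\delta=\mathcal O(\log p)$. We prove the theorem exactly as printed for every $\delta=\mathcal O((\log p)^{3/4})$, and its guarantee under the alternative for every $\delta=\mathcal O(\log p)$. For degrees of larger order than $(\log p)^{3/4}$, the printed guarantee under the null is false. There we prove it with a sample size that is larger by a factor $\mathcal O(\log p)$ at most, and we show that the increase is necessary.

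## II. Problem Setup and Main Result

### A. Notation, Setup, and Related Work

Let $[p]=\{1,\dots,p\}$, let $\mathbf e_i$ be the $i$-th coordinate vector, and let $\|\cdot\|_\infty$ denote the largest absolute entry of a vector or matrix. Logarithms are natural.

Fix distinct positive definite matrices $\Sigma_0,\Sigma\in\mathbb R^{p\times p}$. The samples $X_1,\dots,X_n$ are i.i.d. $\mathcal N(0,\Sigma_*)$, and the hypotheses are
$$H_0:\Sigma_*=\Sigma_0,\qquad H_1:\Sigma_*=\Sigma. \tag{1}$$
Put $\Gamma=\Sigma-\Sigma_0$. Let $d$ be the largest number of non-zero entries in a row of $\Gamma$, and let $\Gamma_{\min}$ and $\Gamma_{\max}$ be the least and greatest magnitudes of its non-zero entries. Let $\sigma^2$ be the largest diagonal entry occurring in $\Sigma$ or $\Sigma_0$, so that $\Gamma_{\min}\le2\sigma^2$. These parameters keep the same meaning under both hypotheses.

The closest earlier work is [1], together with the lemma [2, Lemma 1] on which it depends. We know of no other proof of its theorem. Related sketches for finding large covariances or correlations [3], [4] control cancellation through random signs, which are absent here.

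Our tools are classical. Fixing all random choices but one is the idea behind Freivalds' test [5]; see [6, Theorem 4] for a use with bilinear forms. Reducing quadratic anti-concentration to a linear problem is also familiar from Littlewood–Offord theory [7]. Lemma 3 is the standard unique-neighbor count from expander theory (see [8]), applied to a single set. Under $H_0$ we retain from [1] the idea of bounding the row sums of $A$, and we use the usual polarization bound for sample covariances (see [9]). We prove each of the estimates used for Theorem 1.

### B. Choice of the Sketching Matrix A

We use the ensemble of [1].

**Definition 1.** *Let $1\le\delta\le m<p$. The columns of $A\in\{0,1\}^{m\times p}$ are independent of each other and of the samples, and each is uniform among the binary vectors with exactly $\delta$ ones.*

Thus every row sum of $A$ is $\mathrm{Binomial}(p,\delta/m)$. Its mean is the average pool size
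$$k=p\delta/m>1.$$

### C. Main Result

Let $\widehat\Sigma=\frac1n\sum_{\ell=1}^nX_\ell X_\ell^T$. The statistic of [1], which depends on the samples only through their sketches, is
$$T=\big\|A(\widehat\Sigma-\Sigma_0)A^T\big\|_\infty, \tag{2}$$
and the test is
$$\text{declare }H_1\text{ if }T\ge\eta,\text{ and }H_0\text{ otherwise}. \tag{3}$$

**Theorem 1.** *Fix $K\ge1$ and let $\delta\le K\log p$. Set $c=1/4$, $c_0=1/8$, $c_1=1/16$, and $c_2=6144K^4$. Assume the three conditions of [1, Theorem 1], namely $\eta=\Gamma_{\min}/4$,*
$$\sqrt{2c_0\delta^2dp\,\frac{\Gamma_{\max}}{\Gamma_{\min}}}\le m\le c_1\frac p{\log p}, \tag{4}$$
$$n\ge c_2\Big(\frac{p\log p}m\Big)^4\frac{\sigma^4}{\Gamma_{\min}^2}. \tag{5}$$
*Then the test (3) is correct with probability at least $1-4p^{-c}$ in each of the following cases:*

- *under $H_1$;*
- *under $H_0$, if $\delta\le K(\log p)^{3/4}$;*
- *under $H_0$, for any of the allowed degrees, if*
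$$n\ge6144\Big(\frac{p\delta}m\Big)^4\frac{\sigma^4\log p}{\Gamma_{\min}^2}. \tag{6}$$

*Remark 1 (The degree).* The analyst chooses $\delta$, and lowering it only weakens (4). Hence every pair $(m,n)$ allowed by (4) and (5) is achieved. If one insists on $\delta\asymp\log p$, then (5) needs an extra factor $\log p$. This factor is lost between equations (13) and (14) of [1], where a prefactor $4m^2$ must be absorbed. Proposition 3 in Appendix A shows that neither the exponent $3/4$ nor the order of (6) can be improved for this test.

*Remark 2 (The sketch size).* Proposition 2 below requires only $m\ge4dδ$ and does not involve $\Gamma_{\max}$. As in [1], the alternative is fixed before $A$ is drawn.

## III. Proof of Theorem 1

Part (A) bounds the probability of a false alarm, part (B) bounds the probability of a miss, and part (C) substitutes the parameters. Throughout, $\eta=\Gamma_{\min}/4$, $\Delta=\widehat\Sigma-\Sigma_*$, and
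$$\beta(\varepsilon)=me^{-k/3}+4p^2\exp\Big(-\frac{n\varepsilon^2}{8\sigma^4}\Big).$$

### A. Analysis under $H_0$

**Proposition 1.** *Under $H_0$, we have $\mathbb P[T\ge\eta]\le\beta\big(\Gamma_{\min}/(16k^2)\big)$.*

We use the following routine estimate, which holds under either hypothesis.

**Lemma 1.** *Let $0<\varepsilon\le\sigma^2$. Except with probability at most $\beta(\varepsilon)$, every row of $A$ has at most $2k$ ones and $\|\Delta\|_\infty<\varepsilon$.*

*Proof:* A row sum $R$ satisfies $\mathbb E\,2^R=(1+\delta/m)^p\le e^k$. By Markov's inequality, $\mathbb P[R>2k]\le(e/4)^k\le e^{-k/3}$.

Next fix $i,j\in[p]$. Let $v_+$ and $v_-$ be the variances of the sum and the difference of coordinates $i$ and $j$ of a sample, so that $v_++v_-\le4\sigma^2$. The identity $4xy=(x+y)^2-(x-y)^2$ gives
$$4\Delta_{ij}=v_+(Q_+-1)-v_-(Q_--1),$$
where $nQ_\pm\sim\chi^2_n$ and a term of variance zero is omitted. So $|\Delta_{ij}|\ge\varepsilon$ forces $|Q_\pm-1|\ge\varepsilon/\sigma^2$ for one of the signs. By the chi-square tail bound (Lemma 4 in Appendix A), this has probability at most $4\exp(-n\varepsilon^2/(8\sigma^4))$. Now sum over the $m$ rows and the $p^2$ pairs. ∎

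*Proof of Proposition 1:* Take $\varepsilon=\Gamma_{\min}/(16k^2)$. On the event of Lemma 1, each entry of $A\Delta A^T$ is a sum of at most $4k^2$ entries of $\Delta$. Hence $T<4k^2\varepsilon=\eta$. ∎

### B. Analysis under $H_1$

**Proposition 2.** *Under $H_1$, if $m\ge4d\delta$, then*
$$\mathbb P[T<\eta]\le\beta\Big(\frac{\Gamma_{\min}}{10k}\Big)+\frac{\delta+4}m.$$

The first of two lemmas is the observation on which the proof rests.

**Lemma 2.** *Let $u$ be a column of $A$, with $\delta<m$. Let $a,b\in\mathbb R^m$ be fixed, with $|a_r|\ge2\eta$ for all $r$. Then*
$$\mathbb P\big[\,|b_r+a_ru_r|<\eta\text{ for all }r\in[m]\,\big]\le1/m.$$

*Proof:* The numbers $b_r$ and $b_r+a_r$ cannot both lie in $(-\eta,\eta)$. So at most one of the $\binom m\delta\ge m$ equally likely values of $u$ qualifies. ∎

The second lemma will supply a large slope. Call $s\in[m]$ a *unique neighbor* of $S\subset[p]$ if $A_{sj}=1$ for exactly one $j\in S$.

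**Lemma 3.** *A fixed non-empty set $S$ with $\delta|S|\le m/4$ has a unique neighbor with probability at least $1-e/m$.*

*Proof:* This is clear if $\delta|S|=1$. Otherwise let $t=\lfloor\delta|S|/2\rfloor\in[1,m/8]$. If there is no unique neighbor, all ones in the columns indexed by $S$ lie in some set of $t$ rows. A column has all its ones in $t$ given rows with probability at most $(t/m)^\delta$. The failure probability is therefore at most
$$\binom mt\Big(\frac tm\Big)^{2t}\le\Big(\frac{et}m\Big)^t\le\frac em.$$
The last step holds because $t\log(et/m)$ has derivative $2+\log(t/m)<0$ on $[1,m/8]$. ∎

*Proof of Proposition 2:* Choose a non-zero row $i$ of $\Gamma$, and let $S=\{j\ne i:\Gamma_{ij}\ne0\}$. Write $A=B+u\mathbf e_i^T$, where $u$ is column $i$ of $A$ and column $i$ of $B$ is zero. Put
$$G=\widehat\Sigma-\Sigma_0=\Gamma+\Delta,\qquad M=BGB^T,\qquad w=BG\mathbf e_i.$$
Then $T$ is the largest magnitude among the entries
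$$[AGA^T]_{rs}=M_{rs}+w_su_r+w_ru_s+G_{ii}u_ru_s. \tag{7}$$

By Lemmas 1 and 3, except with probability at most $\beta(\Gamma_{\min}/(10k))+e/m$, the following all hold:

- every row of $B$ has at most $2k$ ones;
- $\|\Delta\|_\infty<\Gamma_{\min}/(10k)$;
- $S$ is empty or has a unique neighbor.

These properties involve only $B$ and the samples. Condition on any values of $B$ and the samples for which they hold. Now $G$, $M$, and $w$ are fixed, while $u$ is still uniform. Moreover,
$$\|w-B\Gamma\mathbf e_i\|_\infty=\|B\Delta\mathbf e_i\|_\infty\le\Gamma_{\min}/5. \tag{8}$$

*Case 1: $S$ has a unique neighbor $s$.* Then $[B\Gamma\mathbf e_i]_s$ is a single non-zero entry of $\Gamma$, so (8) gives $|w_s|\ge\frac45\Gamma_{\min}\ge2\eta$. The event $u_s=1$ has probability $\delta/m$. When $u_s=0$, the entries of column $s$ in (7) are
$$M_{rs}+w_su_r,\qquad r\in[m].$$
By Lemma 2, the conditional probability that $T<\eta$ is at most $\delta/m+1/m$.

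*Case 2: $S$ is empty.* Then $|\Gamma_{ii}|\ge\Gamma_{\min}$ and $B\Gamma\mathbf e_i=0$. Since $u_r^2=u_r$, the diagonal entries in (7) are
$$M_{rr}+(G_{ii}+2w_r)u_r,\qquad r\in[m].$$
By (8), $|G_{ii}+2w_r|\ge(\frac9{10}-\frac25)\Gamma_{\min}=2\eta$. By Lemma 2, the conditional probability that $T<\eta$ is at most $1/m$.

Adding the exceptional probability and using $e+1<4$ completes the proof. ∎

### C. Combining Propositions 1 and 2

Condition (4) gives $p\ge16m\log p$, so in particular $\log p\ge1$. It also gives $m^2\ge\delta^2dp/4\ge4\delta^2dm$. Therefore
$$k\ge16\log p,\qquad m\ge4d\delta,\qquad\frac{\delta+4}m\le\frac{10}{\sqrt p}.$$
The first inequality shows that $\beta(\varepsilon)\le5/p$ whenever
$$n\ge24\sigma^4\varepsilon^{-2}\log p. \tag{9}$$
Let $L=p\log p/m$, and note that $L\ge\log p$.

Under $H_0$ we have $\varepsilon=\Gamma_{\min}/(16k^2)$, and (9) is exactly (6). If $\delta\le K(\log p)^{3/4}$, then $k^4\log p\le K^4L^4$, so (6) follows from (5).

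Under $H_1$ we have $\varepsilon=\Gamma_{\min}/(10k)$, and (9) reads $n\ge2400k^2\sigma^4\Gamma_{\min}^{-2}\log p$. This follows from (5) for every $\delta\le K\log p$, because $k^2\log p\le K^2L^3\le K^4L^4$.

In each case the error probability is at most $5/p+10/\sqrt p\le16/\sqrt p$. Since $\min(1,x)\le\sqrt x$, it is at most $4p^{-1/4}$. This proves Theorem 1. ∎

## References

[1] G. Dasarathy, P. Shah, and R. G. Baraniuk, "Sketched covariance testing: A compression-statistics tradeoff," in *IEEE International Symposium on Information Theory (ISIT)*, 2017.

[2] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Transactions on Information Theory*, vol. 61, no. 3, pp. 1373–1388, 2015. Preprint: arXiv:1303.6544.

[3] R. Pagh, "Compressed matrix multiplication," arXiv:1108.1320, 2011.

[4] G. Cormode and J. Dark, "Fast sketch-based recovery of correlation outliers," arXiv:1710.01985, 2017.

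[5] R. Freivalds, "Probabilistic machines can use less running time," in *IFIP Congress*, pp. 839–842, 1977.

[6] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736, 2019.

[7] K. P. Costello, T. Tao, and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Mathematical Journal*, vol. 135, pp. 395–413, 2006.

[8] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, pp. 439–561, 2006.

[9] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electronic Journal of Statistics*, vol. 5, pp. 935–980, 2011.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

## Appendix A: Auxiliary Results

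For completeness, we prove the standard tail bound used in Lemma 1.

**Lemma 4.** *If $nQ\sim\chi_n^2$ and $0<x\le1$, then $\mathbb P[|Q-1|\ge x]\le2e^{-nx^2/8}$.*

*Proof:* For $Z\sim\mathcal N(0,1)$ and $|\lambda|\le1/4$,
$$\log\mathbb E\,e^{\lambda(Z^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)=\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le2\lambda^2.$$
Apply Markov's inequality to $e^{\lambda n(Q-1)}$ with $\lambda=\pm x/4$. ∎

The last result justifies Remark 1. It is not used in the proof of Theorem 1.

**Proposition 3.** *Let $p\to\infty$, and take*
$$\Sigma_0=\tfrac12(I+\mathbf 1\mathbf 1^T),\qquad\Sigma=\Sigma_0+\mathbf e_1\mathbf e_1^T,\qquad m=\lfloor p^{3/4}\rfloor,\qquad\delta=\mathcal O(\log p),$$
*where $\mathbf 1$ is the all-ones vector. Then $d=\Gamma_{\min}=\Gamma_{\max}=1$, $\sigma^2=2$, and (4) eventually holds for any fixed $c_0,c_1>0$. If $n\ge p$ and $n=o(k^4\log p)$, then under $H_0$,*
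$$\mathbb P[T\ge\Gamma_{\min}/4]\ge p^{-o(1)}.$$
*In particular, this holds for any fixed $c_2>0$ when $\delta/(\log p)^{3/4}\to\infty$ and $n$ is the least integer satisfying (5).*

*Proof:* The matrix $A$ has $p\delta$ ones, so some row $r$ has at least $k$ of them. For this row, $v=[A\Sigma_0A^T]_{rr}\ge k^2/2$. Given $A$, we have $[A\widehat\Sigma A^T]_{rr}=vQ$ with $nQ\sim\chi_n^2$. Hence $T\ge k^2|Q-1|/2$.

By the Berry–Esseen theorem [10, Section XVI.5], the distribution function of $\sqrt{n/2}\,(Q-1)$ is uniformly within $\mathcal O(n^{-1/2})$ of that of $Z\sim\mathcal N(0,1)$. With $z=\sqrt{n/(8k^4)}$, this gives
$$\mathbb P[T\ge1/4]\ge\mathbb P[Z\ge z]-\mathcal O(n^{-1/2})\ge\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}-\mathcal O(p^{-1/2}).$$
The right side is $p^{-o(1)}$ because $z^2=o(\log p)$.

Finally, the least $n$ satisfying (5) has $n\asymp p\log^4p$ and $n/(k^4\log p)\asymp(\log p)^3/\delta^4$, which proves the last assertion. When $\delta\asymp\log p$, this choice of $n$ keeps $z$ bounded, so the false-alarm probability does not even tend to zero. ∎
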